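# Sharp Complexity Bounds for Non-Monotonic Trust Region Algorithms with a Geršgorin Radius

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xu, Zhu and Xiao take the trust region radius to be the product of a multiplier, the gradient norm, and a mean of the reciprocal Geršgorin row sums of the model Hessian. We determine how far their method can be improved by changing the multiplier rule. Subproblems are solved exactly, and the multiplier may depend on everything observed except the current model Hessian. Consider strongly convex functions of $n\ge3$ variables with condition number at most $\kappa$, where $\kappa\ge2000$, and a relative accuracy $\varepsilon\le1/2$. If the Geršgorin factor is not safeguarded, the best deterministic rule needs $\Theta(\kappa\ln(\kappa n)\ln(1/\varepsilon))$ function evaluations in the worst case, and the original rule attains this order. Drawing the multipliers from finitely supported distributions saves a factor of order $\ln\ln(\kappa n)$ in expectation, and no more. The lower bounds use exact Hessians and hold for every memory length. For finding small gradients of nonconvex functions, we prove corresponding sharp bounds with a safeguard and show that no finite bound exists without one. Finally, limiting the growth of the Geršgorin factor between iterations makes the logarithmic loss additive.

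**Keywords:** trust region algorithm; adaptive radius; Geršgorin bound; evaluation complexity; lower bound

**MSC:** 65K05; 90C30; 90C60

## 1. Introduction

We study the minimization problem

$$\min_{x\in\mathbb R^n}h(x)\tag{1}$$

for a function $h$ of class $C^2$. At an iterate $x_k$, a trust region (TR) method has the value $h_k=h(x_k)$, the gradient $g_k=\nabla h(x_k)$ and a symmetric matrix $B_k$. It computes a trial step from

$$\max_{\|t\|\le\Delta}\ \mathrm{Pred}_k(t),\qquad \mathrm{Pred}_k(t)=-g_k^Tt-\tfrac12t^TB_kt.\tag{2}$$

Vector norms are Euclidean and matrix norms are spectral. Each trial costs one subproblem and one function value, so the choice of the radius $\Delta$ governs the cost of the method [1].

Several authors tie the radius to the data at the current point. Fan and Yuan [2] used

$$\Delta=c\,\|g_k\|,$$

where the multiplier $c$ is adjusted after each trial. Zhang, Zhang and Liao [3] included a factor that depends on the matrix. For positive definite $B_k$, their radius is

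$$\Delta=c\,\|B_k^{-1}\|\,\|g_k\|.$$

To avoid the inverse, Xu, Zhu and Xiao [4] introduced the factor

$$\Gamma(B)=\sum_{i=1}^n\frac{w_i}{\sum_{j=1}^n|b_{ij}|},\qquad w_i>0,\quad\sum_{i=1}^nw_i=1,\tag{3}$$

whose denominators come from the Geršgorin discs. Their algorithm, called NATR, uses

$$\Delta=c\,\lambda_k\|g_k\|,\tag{4}$$

where $\lambda_k$ is $\Gamma(B_k)$ restricted to a safeguard interval.

NATR also permits increases of $h$. Grippo et al. [5] compared a trial value with the largest of the last $M+1$ values. Ahookhosh and Amini [6] averaged that maximum with the current value. This gives the reference value and ratio used in [4]:

$$R_k=\vartheta_k\max_{0\le j\le\min\{k,M\}}h_{k-j}+(1-\vartheta_k)h_k,\qquad r=\frac{R_k-h(x_k+t)}{\mathrm{Pred}_k(t)}.\tag{5}$$

The main theorem of [4] states that $\liminf\|g_k\|=0$ under boundedness assumptions, including a bound on the multipliers. It gives no rate.

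Rates are known for related methods. Grapiglia et al. [7], Curtis et al. [8], and Rieussec and Bastin [9] studied the complexity of gradient-scaled radii, for which $O(\varepsilon^{-2})$ evaluations suffice to reach $\|g_k\|\le\varepsilon$. Cartis et al. [10] obtained this order for non-monotonic line searches, and Diouane et al. [11] treated growing model Hessians. Lower bounds of essentially the same order were given by Cartis et al. [12] for particular methods and by Carmon et al. [13] for general ones. More recently, it was shown in [14] that a capped multiplier can keep the TR constraint permanently active, and the cost of adapting to unknown problem constants was studied in [15].

These results leave the cost of the factor $\lambda_k$ undetermined. Let $\Lambda$ be the ratio of its largest and smallest possible values. Replacing $\lambda_k$ by these extreme values in the usual analysis multiplies the upper bound by $\Lambda$, whereas the lower bounds do not involve $\Lambda$.

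In this paper we close that gap. We consider all multiplier rules that do not read the current matrix $B_k$. Some restriction is needed, since an unrestricted multiplier could cancel $\lambda_k$. Put $\ell=3+\ln\Lambda$. For $n\ge3$ and a sufficiently large condition number or sufficiently small gradient tolerance, we prove the following.

- The best deterministic rule loses a factor $\Theta(\ell)$ in the worst case, relative to the radius of [2]. The rule of [4] attains this order.
- The best randomized rule with finitely supported distributions loses a factor $\Theta(\ell/\ln\ell)$.
- Without a safeguard, a loss of order $\ln n$ remains even for deterministic rules that are told all eigenvalues of $B_k$. This part of the loss comes from the dependence of (3) on the coordinate system.

We also show that a limit on $\lambda_k/\lambda_{k-1}$ makes the loss additive.

The lower bounds use the resisting oracle idea of Nemirovski and Yudin [16] and the averaging argument of Yao [17]. As in [12], we first prescribe a run and then fit a function to it. Lemma 3 concerns a one-sided search problem, and related problems with different costs appear in [18,19].

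Section 2 describes the algorithms and assumptions. Section 3 proves the upper bounds, Section 4 constructs the matching examples, and Section 5 concludes.

## 2. The Algorithms

Let $\Pi$ be the projection onto a safeguard interval $[\omega_-,\omega_+]$, where $0\le\omega_-\le\omega_+\le\infty$, $\omega_-<\infty$ and $\omega_+>0$. The experiments in [4] project onto $[10^{-6},10^6]$. The interval $[0,\infty]$ means that there is no safeguard.

**Algorithm 1.** A non-monotonic TR algorithm with a Geršgorin radius.

> **Step 0.** Choose $x_0$, the weights $w_i$, a safeguard interval, $0<\eta_1\le\eta_2<1$, an integer $M\ge0$, numbers $\vartheta_k\in[0,1]$, and a multiplier rule. Set $k=0$.
>
> **Step 1.** If $x_k$ passes the stopping test, stop. Otherwise obtain $B_k$ and set $\lambda_k=\Pi(\Gamma(B_k))$.
>
> **Step 2.** Obtain $c>0$ from the rule. Compute a global solution $t$ of (2) with the radius (4), and compute $r$ from (5).
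>
> **Step 3.** If $r<\eta_1$, return to Step 2. Otherwise set $x_{k+1}=x_k+t$, increase $k$ by one, and return to Step 1.

An execution of Step 2 is a *trial*, and $T$ denotes the number of trials before stopping. The *size* of a trial is $\alpha=c\lambda_k$, so its radius is $\alpha\|g_k\|$.

The *record* available during iteration $k$ consists of:

- all data from earlier iterations, including $B_i$ for $i<k$;
- $x_k$, $h_k$ and $g_k$;
- the multipliers, steps, predicted reductions, function values and ratios of the trials already rejected at $x_k$.

A *deterministic rule* is any function from records to positive numbers. A *randomized rule* draws $c$ from a finitely supported distribution determined by the record. Rules may also use the parameters of the algorithm and the constants $n,L,D,\mu,\varepsilon$ below.

The *NATR rule* has parameters $0<\gamma_1<1<\gamma_2$. It starts from $c_0>0$ and, after every trial, sets

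$$c\leftarrow\begin{cases}\gamma_1c,&r<\eta_1,\\ c,&\eta_1\le r<\eta_2,\\ \gamma_2c,&r\ge\eta_2.\end{cases}\tag{6}$$

**Remark 1.** *As printed in [4], NATR returns to the subproblem after a rejection without explicitly changing the radius. We apply the first line of (6) at that point, since otherwise the same trial would repeat. We also use (4) for the first radius and omit the cap $\Delta_{\max}$; see Remark 4.*

We always assume A1, together with either A2 or A3.

**A1:** $h\in C^2(\mathbb R^n)$, $h_*=\inf h>-\infty$, $\|\nabla^2h(x)\|\le L$ for all $x$, and $\|B_k\|\le L$ for all $k$.

**A2:** $h_0-h_*\le D$, and the stopping test is $\|g_k\|\le\varepsilon$, where $0<\varepsilon\le\sqrt{LD}$. We put $\mu=0$ and $Q=LD\varepsilon^{-2}$.

**A3:** $\nabla^2h(x)\succeq\mu I$ and $B_k\succeq\mu I$ for all $x$ and $k$, where $\mu>0$. The stopping test is $h_k-h_*\le\varepsilon(h_0-h_*)$, where $0<\varepsilon\le1/2$. We put $\kappa=L/\mu$ and $Q=\kappa\ln(1/\varepsilon)$.

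Every absolute row sum of $B_k$ lies in $[\mu,L\sqrt n]$. With $1/0=\infty$, it follows that $\lambda_k\in[\lambda_-,\lambda_+]$, where

$$\lambda_-=\Pi\Big(\frac1{L\sqrt n}\Big),\qquad\lambda_+=\Pi\Big(\frac1\mu\Big).$$

We put $\Lambda=\lambda_+/\lambda_-$ and $\ell=3+\ln\Lambda$. Without a safeguard, $\Lambda=\kappa\sqrt n$ under A3 and $\Lambda=\infty$ under A2. We also write

$$\alpha_*=\frac{1-\eta_2}{2L},\qquad\underline\alpha=\min\{\gamma_1,e^{-1}\}\,\alpha_*.$$

Two modifications of NATR will be analyzed. The first keeps (6), fixes $\sigma\ge1$, and replaces the factor in Step 1 by

$$\lambda_k=\min\{\Pi(\Gamma(B_k)),\ \sigma\lambda_{k-1}\},\qquad k\ge1.\tag{7}$$

This factor still lies in $[\lambda_-,\lambda_+]$, and $\sigma=\infty$ gives NATR.

The second keeps Step 1 and uses the following *random skipping rule*, for $\Lambda<\infty$. Put $m=\lceil\ell\rceil$ and

$$c^{(i)}=\frac{\alpha_*e^{-i}}{\lambda_-},\qquad\rho_i=m^{(i-m)/(2m)},\qquad i=0,\dots,m.\tag{8}$$

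In each iteration, after $B_k$ is fixed, select every index $i$ independently with probability $\rho_i$. Try the selected multipliers $c^{(i)}$ in increasing order of $i$ until a trial is accepted.

**Remark 2.** *We use two standard facts about a global solution $t$ of (2) [1, Theorem 4.1 and Lemma 4.3]. There is $\zeta\ge0$ with $(B_k+\zeta I)t=-g_k$. Under A1, a trial of size $\alpha$ satisfies*

$$\mathrm{Pred}_k(t)\ge\tfrac12\min\{\alpha,1/L\}\|g_k\|^2.\tag{9}$$

## 3. Complexity Analysis

In this section, $K_1$ and $K_2$ denote constants that depend only on $\eta_1,\eta_2,\gamma_1,\gamma_2$ and $M$.

**Lemma 1.** *A trial of size $\alpha\le\alpha_*$ has $r\ge\eta_2$ and decreases $h$.*

**Proof.** Taylor's theorem and (9) give

$$|h_k-h(x_k+t)-\mathrm{Pred}_k(t)|\le L\alpha^2\|g_k\|^2\le2L\alpha\,\mathrm{Pred}_k(t)\le(1-\eta_2)\mathrm{Pred}_k(t).$$

Both claims follow, because $R_k\ge h_k$. □

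Let $\alpha_k$ be the size of the trial accepted in iteration $k$. We call the iteration *long* if $\alpha_k>\underline\alpha$, and *short* otherwise.

**Lemma 2.** *For any choice of the trial sizes, at most $K_1Q$ long iterations occur before stopping.*

**Proof.** Put $e_k=h_k-h_*$, $W_k=\max_{0\le j\le\min\{k,M\}}e_{k-j}$ and $\chi=\eta_1\underline\alpha L/2<1$. An accepted step $t$ satisfies

$$e_{k+1}\le W_k-\eta_1\mathrm{Pred}_k(t),\tag{10}$$

so $W_k$ is nonincreasing. We claim that a long iteration satisfies $e_{k+1}\le\Phi(W_k)$, where

$$\Phi(W)=W-\frac{\chi\varepsilon^2}{L}\quad\text{under A2},\qquad\Phi(W)=\frac W{1+\chi/\kappa}\quad\text{under A3}.$$

Under A2, this follows from (9), (10) and $\|g_k\|>\varepsilon$.

Under A3, we have $\|g_k\|^2\ge2\mu e_k$, so $\mathrm{Pred}_k(t)\ge\underline\alpha\mu e_k$. Remark 2 also gives $g_k^Tt\le0$ and

$$\mathrm{Pred}_k(t)=\tfrac12t^TB_kt+\zeta\|t\|^2\ge\tfrac\mu2\|t\|^2.$$

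Hence

$$e_{k+1}\le e_k+\tfrac L2\|t\|^2\le\Big(\frac1{\underline\alpha\mu}+\kappa\Big)\mathrm{Pred}_k(t)\le\frac2{\underline\alpha\mu}\mathrm{Pred}_k(t).$$

Substitution in (10) proves the claim.

Short iterations decrease $h$ by Lemma 1. Thus, if iteration $k$ is long, induction gives $e_j\le\Phi(W_k)$ for all $j>k$. In particular, $W_j\le\Phi(W_k)$ for $j\ge k+M+1$.

Now let $k$ be the $N_L$th long iteration. Applying the last two inequalities to every $(M+1)$th of the preceding long iterations gives

$$e_k\le\Phi^i(e_0),\qquad i=\lceil(N_L-1)/(M+1)\rceil.$$

Under A2, $e_k\ge0$ implies $i\le Q/\chi$. Under A3, $e_k>\varepsilon e_0$ implies $i\le2Q/\chi$. Therefore $N_L\le1+2(M+1)Q/\chi$, and the lemma follows since $Q\ge\ln2$. □

**Theorem 1.** *(Deterministic upper bound) Assume A1, either A2 or A3, and $\Lambda<\infty$. With the rule (6) and the factor (7), where $1\le\sigma\le\infty$,*

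$$T\le K_2\Big[\big(1+\ln\min\{\sigma,\Lambda\}\big)Q+\ell+|\ln(c_0\lambda_0L)|\Big].$$

**Proof.** Every iteration ends, by Lemma 1. Consider any finite initial sequence of iterations. Let it contain $N_L$ long iterations, $N_S$ short iterations and $N_R$ rejected trials.

Let $c_k$ be the first multiplier of iteration $k$, and let $j_k$ be the number of its rejections. Then $\alpha_k=\gamma_1^{j_k}c_k\lambda_k$. A rejected trial has size greater than $\alpha_*$, so $j_k=0$ in every short iteration.

Put $s=\min\{\sigma,\Lambda\}$. Then $c_k\lambda_k\le\gamma_2s\,\alpha_{k-1}$ for $k\ge1$. Define

$$a_k=\max\{0,\ln(\alpha_k/\underline\alpha)\},\qquad a_{-1}=\max\{0,\ln(c_0\lambda_0/\underline\alpha)\}.$$

A long iteration satisfies

$$j_k\ln(1/\gamma_1)\le a_{k-1}-a_k+\ln(\gamma_2s).$$

A short iteration satisfies the same inequality without the last term, since $j_k=a_k=0$. Summation yields

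$$N_R\ln(1/\gamma_1)\le a_{-1}+N_L\ln(\gamma_2s).\tag{11}$$

Each short iteration multiplies $c$ by $\gamma_2$, and only rejections decrease $c$. If $N_S\ge1$, the last short iteration therefore satisfies

$$\underline\alpha\ge c_k\lambda_k\ge c_0\gamma_2^{N_S-1}\gamma_1^{N_R}\lambda_0/\Lambda.$$

Consequently,

$$(N_S-1)\ln\gamma_2\le N_R\ln(1/\gamma_1)+\ln\Lambda+\ln\frac{\underline\alpha}{c_0\lambda_0}.\tag{12}$$

Lemma 2, (11) and (12) give the stated bound on $N_L+N_S+N_R$. The bound does not depend on the initial sequence chosen, so the algorithm stops within it. □

**Theorem 2.** *(Randomized upper bound) Assume A1, either A2 or A3, and $\Lambda<\infty$. Algorithm 1 with the rule (8) satisfies*

$$\mathbb E\,T\le4K_1\frac{\ell}{\ln\ell}\,Q.$$

**Proof.** Condition on the run up to and including the choice of $B_k$. Let $i_*$ be the least index with $c^{(i_*)}\lambda_k\le\alpha_*$. It exists because $m\ge\ln\Lambda$, and $c^{(i_*)}\lambda_k>\alpha_*/e$.

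By Lemma 1, a trial with index $i\ge i_*$ is accepted. Since $\rho_m=1$, the iteration ends. If $i_*$ is selected, the accepted index is at most $i_*$. Hence the iteration is long with probability at least $\rho_{i_*}$.

We have $\rho_{i_*}\ge m^{-1/2}$ and $\ln m\le\sqrt m$. The expected number of trials in the iteration is therefore at most

$$1+\sum_{i<i_*}\rho_i\le\rho_{i_*}\Big(\sqrt m+\frac1{m^{1/(2m)}-1}\Big)\le\frac{3m}{\ln m}\rho_{i_*}\le\frac{4\ell}{\ln\ell}\rho_{i_*}.$$

Multiply by the indicator that iteration $k$ takes place, take expectations, and sum over $k$. This bounds $\mathbb E\,T$ by $4\ell/\ln\ell$ times the expected number of long iterations. Lemma 2 completes the proof. □

**Remark 3.** *Suppose that $1/(c_0L)\in[\lambda_-,\lambda_+]$. Without a safeguard, this holds for the value $c_0=1$ used in [4]. Then $|\ln(c_0\lambda_0L)|\le\ell$. Theorem 1 gives $T=O(\ell Q)$ for NATR, and $T=O(Q+\ell)$ for any fixed finite $\sigma$. No bound on the multipliers is assumed.*

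## 4. Worst-Case Examples

In our examples, a large radius gives a step that does not decrease $h$, while a very small radius gives an accepted step with little progress. The useful multipliers are hidden by a block of the Hessian that affects the step only through $\lambda_k$. We first isolate the resulting search problem.

A *schedule* is a nonempty finite sequence of real numbers $b_1,\dots,b_d$. Let $u\ge0$. If some $b_j$ exceeds $u$, define

$$J(u)=\min\{j:b_j>u\},\qquad v(u)=e^{u-b_{J(u)}}.$$

Otherwise define $J(u)=d$ and $v(u)=0$. Here $J$ represents cost and $v$ represents progress. The function $J$ is nondecreasing, and $v<1\le J$.

**Lemma 3.** *Let $U\ge0$ and $Z=U+3$.*

*(i) For every schedule, there is $u\in[0,U]$ with $v(u)\le4J(u)/Z$.*

*(ii) There is a finitely supported distribution on $[0,U]$ under which every schedule satisfies*

$$\mathbb E\,v(u)\le\frac{7\ln Z}{Z}\,\mathbb E\,J(u).$$

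**Proof.** (i) The case $U\le1$ is immediate. For $U>1$, it suffices to find $u$ with $v(u)\le J(u)/U$. Suppose that no such $u\in[0,U]$ exists, and put $u_0=0$ and $u_i=b_{J(u_{i-1})}$.

As long as these points remain in $[0,U]$, we have $v(u_i)>0$, and both $u_i$ and $J(u_i)$ increase strictly. Thus $J(u_{i-1})\ge i$, and

$$e^{u_i-u_{i-1}}=\frac1{v(u_{i-1})}<\frac Ui,\qquad\text{so}\qquad e^{u_i}<\frac{U^i}{i!}<e^U.$$

The points therefore remain in $[0,U]$ for all $i$. This contradicts $J\le d$.

(ii) If $U<3$, then $7\ln Z/Z>1$, and we take $u=0$. Otherwise put $m=\lfloor U\rfloor$ and $\pi=(\ln m)/m$. Define a distribution on $\{0,\dots,m\}$ by

$$\mathbb P(u\ge i)=(1-\pi)^i,\qquad0\le i\le m.$$

Then $\mathbb P(u=i)=\pi\,\mathbb P(u\ge i)$ for $i<m$, and $\mathbb P(u=m)\le1/m\le\pi$.

If $J(i)=j$, monotonicity gives $\mathbb P(u\ge i)\le\mathbb P(J(u)\ge j)$. Grouping the values $i<m$ with $v(i)>0$ according to $J(i)$, we obtain

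$$\mathbb E\,v\le\pi+\pi\sum_{j=1}^d\mathbb P(J\ge j)\sum_{i\in\mathbb Z,\ i<b_j}e^{i-b_j}\le\pi+2\pi\,\mathbb E\,J\le3\pi\,\mathbb E\,J.$$

Finally, $m\le Z\le7m/3$ gives $3\pi\le7\ln Z/Z$. □

For the rest of the section, let $n\ge3$. Assume $Q\ge2000$ under A2 and $\kappa\ge2000$ under A3.

We normalize $L=26$. This loses no generality: multiplying $h$ and $B_k$ by a constant, and dividing the safeguard interval by that constant, leaves the steps and ratios unchanged. With the constants in A1–A3 scaled accordingly, $Q$ and $\Lambda$ are also unchanged.

Write $x=(p,q,z)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$, where $p$ and $q$ are the coordinates with the two smallest weights in (3). Define

$$f(x)=\tfrac12(\nu p^2+q^2+\|z\|^2),\qquad\Omega=\{(p,q,0):|q|<\nu p\},$$

where $\nu=\varepsilon^2/D=26/Q$ under A2, and $\nu=2\mu=52/\kappa$ under A3. In both cases $\nu\le1/32$.

Take $x_0=(p_0,0,0)$ with $p_0>0$, and under A2 choose $p_0$ so that $f(x_0)=D$. A point $x_k\in\Omega$ can pass the stopping test for $f$ only if

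$$\ln\frac{f(x_0)}{f(x_k)}\ge\frac{\nu Q}{52}.\tag{13}$$

Under A3, this is the stopping test itself. Under A2, the inequality $\|\nabla f\|^2\ge2\nu f$ shows that stopping requires $f(x_k)\le D/2$, which implies (13).

For $x\in\Omega$, put $\tau=|q|/(\nu p)\in[0,1)$. Let $\varsigma=1$ if $q\ge0$ and $\varsigma=-1$ otherwise. Define

$$H(x)=\begin{pmatrix}(1-2\tau+9\tau^2)/8&\varsigma(1-3\tau)/2\\ \varsigma(1-3\tau)/2&3\end{pmatrix},\qquad C(x)=H(x)^{-1}.$$

Our model matrices have the form

$$B=\operatorname{diag}(C(x),A),\qquad A\succ0.\tag{14}$$

**Lemma 4.** *Let $x\in\Omega$ and $g=\nabla f(x)$. The eigenvalues of $C(x)$ lie in $[1/4,25]$. For a matrix (14) and the radius $\alpha\|g\|$, the solution $t$ of (2) has the following properties.*

*(i) The step and its predicted reduction do not depend on $A$.*

*(ii) The point $x+t$ lies in $\Omega$ and has a smaller $p$-coordinate than $x$.*

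*(iii) If $\alpha\ge4$, then $t$ is the full step $t^N=-B^{-1}g$, and $f(x+t)\ge f(x)$.*

*(iv) For every $\alpha>0$, $\ln\big(f(x)/f(x+t)\big)\le8\nu\min\{\alpha,4\}$.*

**Proof.** By symmetry, assume $q\ge0$. Direct calculation gives

$$\det H=\frac{(1+3\tau)^2}8,\qquad\operatorname{tr}H=\frac{25-2\tau+9\tau^2}8\le4,\qquad\operatorname{tr}C=\frac{25-2\tau+9\tau^2}{(1+3\tau)^2}\in[1,25].$$

This proves positive definiteness and the eigenvalue bounds.

The $z$-component of $g$ is zero and $A\succ0$. Hence the unique solution of (2) has zero $z$-component, which proves (i). We now work in the $(p,q)$-plane.

With $s=\nu p$, we have

$$g=s(1,\tau),\qquad t^N=-Hg=-s\,\frac{1+3\tau}2\Big(\frac{1-\tau}4,\ 1\Big).$$

The point $(p',q')=x+t^N$ satisfies

$$\nu p'\ge s\Big(1-\frac{\nu(1-\tau)}2\Big)>\frac{s(1+\tau)}2=|q'|,$$

so it lies in $\Omega$. The point $x-g=((1-\nu)p,0)$ also lies in $\Omega$. By Remark 2 and the formula for a $2\times2$ inverse,

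$$t=-(C+\zeta I)^{-1}g=\frac{(\det C)\,t^N+\zeta(-g)}{\det C+\zeta\operatorname{tr}C+\zeta^2}$$

for some $\zeta\ge0$. Since $\operatorname{tr}C\ge1$, this is a convex combination of $t^N$, $-g$ and $0$, with positive weight on $t^N$. The set $\Omega$ is convex, and both $t^N$ and $-g$ have negative $p$-components. This proves (ii).

Since $\|t^N\|\le4\|g\|$, the full step is feasible when $\alpha\ge4$. Moreover,

$$g^Tt^N=-\frac{s^2(1+3\tau)^2}8=-\tfrac12(t^N_q)^2.$$

Thus $f(x+t^N)-f(x)=\frac\nu2(t_p^N)^2\ge0$, which proves (iii).

For $\alpha<4$, convexity and $\|g\|^2\le2s^2\le4\nu f(x)$ give

$$f(x+t)\ge(1-4\nu\alpha)f(x)\ge e^{-8\nu\alpha}f(x),$$

because $4\nu\alpha\le1/2$. Together with (iii), this proves (iv). □

**Lemma 5.** *There are symmetric matrices $A_0$ and $A_1$ with eigenvalues in $[1,3]$, joined by a continuous path of symmetric matrices with constant eigenvalues, such that for all $x\in\Omega$ and $\beta>0$ the matrix (14) satisfies*

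$$\Gamma(B)\le\frac8{\sqrt n}\ \text{ if }A=A_1,\qquad\Gamma(B)\ge\frac19\ \text{ if }A=A_0,\qquad\Gamma(B)\ge\frac1{3\beta}\ \text{ if }A=\beta I.$$

**Proof.** Put $d=n-2\ge n/3$. Let $S$ be a principal $d\times d$ submatrix of the symmetric Sylvester–Hadamard matrix whose order lies in $[d,2d)$. Its entries are $\pm1$, and $\|S\|\le\sqrt{2d}$.

The matrix $A_1=2I+S/\sqrt{2d}$ has eigenvalues in $[1,3]$. Its absolute row sums are at least

$$2+\frac{d-2}{\sqrt{2d}}\ge\sqrt{d/2}\ge\sqrt{n/6}.$$

The absolute row sums of $C(x)$ are at least $1/4$, and these two rows have total weight at most $2/n$. Hence $\Gamma(B)\le8/n+\sqrt{6/n}\le8/\sqrt n$.

Choose $O\in SO(d)$ such that $A_0=O^TA_1O$ is diagonal. Since $SO(d)$ is path connected, the required path exists. The two lower bounds hold because the rows of $A$ have total weight at least $1/3$. □

The next lemma turns model matrices into exact Hessians by a standard logarithmic cutoff.

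**Lemma 6.** *Let $X\subset\mathbb R^n\setminus\{0\}$ be finite, and let a symmetric matrix $B(x)$ be given for each $x\in X$. Suppose that these matrices and $\nabla^2f$ have eigenvalues in $[a,25]$, where $0<a\le1$. Then there is $h\in C^\infty(\mathbb R^n)$ with $\frac a2I\preceq\nabla^2h\preceq26I$ and $\min h=0$ such that*

$$h(x)=f(x),\qquad\nabla h(x)=\nabla f(x),\qquad\nabla^2h(x)=B(x)\qquad(x\in X).$$

**Proof.** Choose $\delta>0$ so that the closed balls of radius $\delta$ about the points of $X$ are disjoint and exclude $0$. Let $\phi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and equal to $1$ on $[1,\infty)$. For $0<\theta<1$, put

$$\psi(y)=\phi\big(\theta\ln(\delta/\|y\|)\big),\qquad\psi(0)=1.$$

This function is smooth, equals $1$ near $0$, and vanishes for $\|y\|\ge\delta$. Uniformly in $y$, we have $\|y\|\|\nabla\psi(y)\|=O(\theta)$ and $\|y\|^2\|\nabla^2\psi(y)\|=O(\theta)$. Define

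$$h(y)=f(y)+\tfrac12\sum_{x\in X}\psi(y-x)\,(y-x)^T\big(B(x)-\nabla^2f\big)(y-x).$$

The interpolation conditions hold. In the ball about $x$,

$$\nabla^2h=(1-\psi)\nabla^2f+\psi B(x)+O(\theta).$$

The Hessian bounds therefore hold for small $\theta$. Finally, $h$ is convex and equals $f$ near $0$, so $\min h=0$. □

**Lemma 7.** *Let $0<\beta\le1$, with $\beta=\nu$ under A3. Suppose that for all $x\in\Omega$ and $u\in[0,U]$ there is a matrix $B(x,u)$ of the form (14), with $\beta I\preceq A\preceq3I$, such that*

$$\Pi\big(\Gamma(B(x,u))\big)=\lambda_xe^u,\tag{15}$$

*where $\lambda_x>0$ does not depend on $u$. Put $Z=U+3$ and $V=\alpha_*Q/6656$.*

*For every deterministic rule, there is a strongly convex $h\in C^\infty(\mathbb R^n)$, satisfying the assumptions with $B_k=\nabla^2h(x_k)$, on which $T\ge VZ/4$. For every randomized rule, there is such a function on which*

$$\mathbb P\Big(T\ge\frac{VZ}{14\ln Z}\Big)\ge\frac12.$$

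*Both conclusions remain true if the rule also receives information about $B_k=B(x_k,u)$ that does not depend on $u$.*

**Proof.** We simulate Algorithm 1 on $f$, using $B_k=B(x_k,u_k)$, and interrupt it after $N$ trials. The budget $N$ and the labels $u_k$ are chosen below. By Lemma 4(ii), all trial points lie in $\Omega$ and the iterates are distinct.

*One iteration.* Suppose that iteration $k$ starts before the budget is exhausted. Let $\hat c_1,\dots,\hat c_d$ be the multipliers that the rule would produce if every trial in this iteration returned $t^N$. The list ends when $t^N$ is accepted or the budget is exhausted. For this purpose, the rule is extended arbitrarily to records that cannot occur.

By Lemma 4(i), this list does not depend on $u_k$, even with the additional information allowed in the statement. For a randomized rule, we draw the whole list before choosing $u_k$.

Form the schedule $b_j=\ln(4/(\hat c_j\lambda_{x_k}))$, and put $J_k=J(u_k)$ and $v_k=v(u_k)$. The multiplier $\hat c_j$ gives a trial of size $4e^{u_k-b_j}$. By Lemma 4(iii), this trial returns $t^N$ whenever $b_j\le u_k$. The simulation therefore follows the list through trial $J_k$, and

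$$\sum_kJ_k\le N.\tag{16}$$

Every iteration completed within the budget satisfies

$$\ln\frac{f(x_k)}{f(x_{k+1})}\le\frac{128\,\nu}{\alpha_*}\,v_k.\tag{17}$$

Indeed, if $v_k=0$, the accepted step is $t^N$ and the left side is nonpositive. Otherwise trial $J_k$ has size $4v_k$. If $4v_k\le\alpha_*$, this trial is accepted by Lemma 1, and Lemma 4(iv) bounds the left side by $32\nu v_k$. If $4v_k>\alpha_*$, Lemma 4(iv) bounds it by $32\nu<128\nu v_k/\alpha_*$, whichever trial is accepted.

By (13) and (17), stopping within $N$ trials requires

$$\sum_kv_k\ge V.\tag{18}$$

*Deterministic rules.* Let $N$ be the largest integer smaller than $VZ/4$, and choose each $u_k$ by Lemma 3(i). Then (16) gives $\sum v_k\le4N/Z<V$, so the simulation does not stop within the budget.

Let $X$ consist of $x_0$ and all trial points. Assign the label $u_k$ to $x_k$, which is consistent because the iterates are distinct. Assign the label $0$ to the remaining points. Apply Lemma 6 to the corresponding matrices, with $a=\min\{\nu,\beta\}$.

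The resulting function satisfies A1 and the chosen one of A2 and A3. Its run with exact Hessians reproduces the simulation, so $T\ge N+1\ge VZ/4$.

*Randomized rules.* Let $N=\lfloor VZ/(14\ln Z)\rfloor$, and draw the labels $u_k$ independently from the distribution in Lemma 3(ii). Condition on the past and on the schedule of iteration $k$, apply that lemma, and sum over $k$. By (16),

$$\mathbb E\sum_kv_k\le\frac{7\ln Z}Z\,N\le\frac V2.$$

By (18) and Markov's inequality, the simulation stops within $N$ trials with probability at most $1/2$.

Let $X$ consist of $x_0$ and all trial points that occur with positive probability. This set is finite, because the labels and multipliers have finitely supported distributions. Assign independent labels $u(x)$, with the same distribution, to all points of $X$. For each assignment, Lemma 6 gives a function with Hessians $B(x,u(x))$ on $X$.

A run never repeats an iterate, and it reads labels only at iterates. Averaged over the assignments, its first $N$ trials therefore have the same distribution as the simulation. Hence some fixed assignment gives $\mathbb P(T\le N)\le1/2$. □

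**Theorem 3.** *(Lower bounds) Let $n\ge3$. Consider A1 together with either A2 and $Q\ge2000$, or A3 and $\kappa\ge2000$. There is $K_3>0$, depending only on $\eta_2$, with the following properties when $\Lambda<\infty$.*

*(i) For every deterministic rule, there are a starting point and a strongly convex $h\in C^\infty(\mathbb R^n)$, satisfying the assumptions with $B_k=\nabla^2h(x_k)$, on which Algorithm 1 has*

$$T\ge K_3\,\ell\,Q.$$

*(ii) For every randomized rule, there are such a point and function on which, with probability at least $1/2$,*

$$T\ge K_3\,\frac{\ell}{\ln\ell}\,Q.$$

*Under A2 with $\omega_+=\infty$, both right sides can be replaced by any prescribed number, with $n,L,D$ and $\varepsilon$ fixed.*

**Proof.** Suppose first that $\Lambda<\infty$. Take $\beta=\nu=2\mu$ under A3, and $\beta=\min\{1,1/\omega_+\}$ under A2.

The map $\Pi$ is nondecreasing, and $\Pi(ay)\le a\Pi(y)$ for $a\ge1$. By Lemma 5 and $L=26$, the factor $\Pi(\Gamma(B))$ is at least $\lambda_+/6$ when $A=\beta I$, and at most $208\lambda_-$ when $A=A_1$.

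The factor is continuous on the segment between these matrices. Since $\ln(6\cdot208)<8$, the intermediate value theorem gives (15) with $U=\max\{0,\ln\Lambda-8\}$. Then

$$Z=\max\{3,\ell-8\}\in[\ell/4,\ell].$$

Lemma 7 proves (i) and (ii), since $\alpha_*=(1-\eta_2)/52$.

Under A2 with $\omega_+=\infty$, taking $\beta$ small makes $U$ arbitrarily large, while $V$ is unchanged. This proves the last assertion. □

**Theorem 4.** *(Dependence on the dimension) In the setting of Theorem 3, suppose that there is no safeguard. Allow the rule also to know the eigenvalues of $B_k$ and the solution of (2) for every radius. Then conclusions (i) and (ii) hold with $3+\ln n$ in place of $\ell$, possibly with a smaller constant $K_3$. Until the stated number of trials is reached, the Hessians at the iterates have condition number at most $100$.*

**Proof.** Use the path from $A_0$ to $A_1$ in Lemma 5. Since $\ln72<5$, it gives (15) with

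$$U=\max\{0,\tfrac12\ln n-5\}.$$

Thus $Z$ lies between $(3+\ln n)/5$ and $3+\ln n$.

The eigenvalues of $B(x,u)$ do not depend on $u$. By Lemma 4(i), neither does the solution of (2) for a given radius. Lemma 7 therefore applies with this additional information. All the prescribed Hessians have eigenvalues in $[1/4,25]$. □

**Remark 4.** *A cap $\Delta_{\max}\ge8\sqrt{(h_0-h_*)/L}$ changes none of the proofs. In Section 3 we have $\|g_k\|^2\le2L(h_0-h_*)$, so the cap exceeds $\|g_k\|/L$ and (9) still holds. In the examples, $\|t^N\|\le8\sqrt{\nu f(x_0)}\le\Delta_{\max}$, so no trial step changes.*

**Remark 5.** *Assumption H3 of [4] bounds all multipliers by a constant $\bar c$. Enforcing such a bound can be much more expensive. Without a safeguard, run Algorithm 1 on $f$ with the model matrices (14) and $A=A_1$. Every trial has size at most $8\bar c/\sqrt n$. By Lemma 4(iv) and (13), at least $\sqrt n\,Q/(3328\,\bar c)$ iterations are needed.*

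**Remark 6.** *The upper bounds use the factor only through its range, and Lemma 7 uses it only through (15). Under A3, both therefore apply to the factor $\|B_k^{-1}\|\in[1/L,1/\mu]$ of [3]. Taking $A=aI$ with $\nu\le a\le1/4$ gives $\|B^{-1}\|=1/a$, so $U=\ln(\kappa/208)$ is admissible.*

Table 1 collects the resulting orders. Its first row is the case $\omega_-=\omega_+=1$ of Theorems 1 and 3. The other two rows have no safeguard.

**Table 1.** Worst-case number of function evaluations for the best multiplier rule under A1 and A3, with $n\ge3$, $\kappa\ge2000$ and $Q=\kappa\ln(1/\varepsilon)$.

| Factor $\lambda_k$ | Deterministic rule | Randomized rule (expected number) |
|---|---|---|
| $1$ | $\Theta(Q)$ | $\Theta(Q)$ |
| $\lVert B_k^{-1}\rVert$ | $\Theta(Q\ln\kappa)$ | $\Theta(Q\ln\kappa/\ln\ln\kappa)$ |
| $\Gamma(B_k)$ | $\Theta(Q\ln(\kappa n))$ | $\Theta(Q\ln(\kappa n)/\ln\ln(\kappa n))$ |

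## 5. Conclusions

We have determined, up to constants, the worst-case cost of a trust region radius proportional to the Geršgorin factor. Among deterministic multiplier rules that do not read the current matrix, the rule of Xu, Zhu and Xiao already has the best order. Randomization with finitely supported distributions improves the loss from $\ell$ to $\ell/\ln\ell$, and no further. A larger improvement requires leaving this class of methods, for example through the growth limit (7).

The constants have not been optimized. The examples have no uniform bound on their third derivatives, and they use exact Hessians rather than the BFGS matrices in the experiments of [4]. We do not know whether the same losses occur under a fixed bound on the Lipschitz constant of the Hessian and on the initial gap, or with BFGS updates.
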